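# COMPETITIVE PARAMETER CONTROL IN MULTIOBJECTIVE OPTIMIZATION WITH GENERAL ORDERING CONES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many Pascoletti–Serafini problems must be solved to approximate the efficient set of a multiobjective optimization problem. The ordering cone is closed, pointed, and convex with nonempty interior, the image set is only assumed to be compact, and the scalar problems are solved globally. We compare an adaptive method with the best parameter choice made in full knowledge of the problem. For any fixed number of objectives, we give a randomized parameter control that reaches the accuracy $O(\delta\log(1/\delta))$ and solves, in expectation, $O(\log(1/\delta))$ times as many scalar problems as the best choice for the accuracy $\delta$. The constants do not depend on the cone. The computed points are well separated, and they are no more numerous than those of a smallest $\delta$-approximation. For methods with a fixed direction parameter we prove two lower bounds. The logarithmic factor in the number of scalar problems is unavoidable for the natural ordering. For a certain cone, relaxing the accuracy by a factor below two forces a polynomial loss.

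**Key words.** multicriteria optimization, vector optimization, scalarization, adaptive parameter control, oracle complexity

**AMS subject classifications.** 90C29, 90C60, 68Q25

## 1. Introduction

The efficient set of a multiobjective optimization problem is usually approximated by solving a scalar problem for many parameters. Each of these problems can be expensive, so the choice of the parameters determines the cost.

Eichfelder [6] proposed to control the parameters of the scalarization of Pascoletti and Serafini [14] adaptively. Her method allows nonconvex problems and general ordering cones, and it aims at the criteria of coverage, uniformity, and cardinality from [15]. For three or more objectives it refines a coarse grid locally. This leaves open what adaptivity can achieve globally. A grid for the accuracy $\varepsilon$ and $m$ objectives has about $\varepsilon^{-(m-1)}$ points, although a few well chosen parameters may suffice for the problem at hand. Can a method that knows nothing about the problem do almost as well as one that knows the best parameters?

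For the natural ordering, grid methods were analyzed in [13]. Approximations of nearly minimal cardinality were constructed in [5, 16]. For two objectives, the number of subproblems in [5] is linear in the minimal cardinality. For general $m$, a fine approximation is computed first and then thinned out. The comparison with the best parameter choice for each instance was made in [4] for convex biobjective problems and weighted sums. For the complete enumeration of finite efficient sets, bounds in terms of their size are given in [2, 10]. Adaptive box methods for continuous problems can be found in [3, 7], and representations for polyhedral cones in [17]. We know of no earlier method that competes with the best parameter choice for nonconvex continuous problems with more than two objectives.

We give such a method for every closed pointed convex cone with nonempty interior. We assume a compact image set, a known bounded parameter set, and a global solver, and we count only the scalar problems. Let $N(\delta)$ be the size of a smallest certificate for the accuracy $\delta$. Up to a factor two, this is the number of scalar problems needed with the best parameters. For fixed $m$ we obtain the following bounds.

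| Ordering cone | Accuracy reached | Expected number of scalar problems |
|---|---|---|
| general (Theorem 4.2) | $O(\delta\log(1/\delta))$ | $O(\log(1/\delta))\,N(\delta)$ |
| general, $0<\eta\le1$ fixed (Theorem 4.4) | $O(\delta/\eta)$ | $O(\delta^{-\eta})\,N(\delta)$ |
| natural, $\eta>0$ fixed (Theorem 4.6) | $(1+\eta)\delta$ | $O(\log^{2m}(1/\delta))\,N(\delta)$ |

The first line is the main result. It comes with guarantees on uniformity and cardinality, and for the natural ordering its constants are polynomial in $m$. It also implies a polylogarithmic loss at equal accuracy, for every problem, in the geometric mean over the accuracies (Corollary 4.3). For methods with a fixed direction, we show that the logarithm in the number of scalar problems cannot be removed and that the third line does not extend to all cones.

The main tool is a descent procedure. It finds a feasible point that nearly dominates a member of an unknown smallest approximation. This aim resembles the use of center capturing vertices for the asymmetric $k$-center problem [12]. Here such a point always exists, and it is found by comparing two volumes. One is the volume of an order interval, that is, of a Macbeath region [11] of the cone. We combine the descent with the greedy rule for set covering [9].

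Section 2 fixes the setting, and section 3 treats the descent procedure. The parameter control is analyzed in section 4. Section 5 contains the lower bounds, and section 6 lists open questions.

## 2. Basic notation and concepts

We consider the problem
$$\min\nolimits_K\ f(x)\quad\text{subject to}\quad x\in\Omega$$
with $f:\Omega\to\mathbb R^m$ and $m\ge2$, and we write $F=f(\Omega)$.

*Assumption* 1. The cone $K\subset\mathbb R^m$ is closed, pointed, and convex, and $r\in\operatorname{int}K$ is fixed.

We write $u\le v$ for $v-u\in K$, and $[u,v]=(u+K)\cap(v-K)$. Every $s\in\operatorname{int}K$ defines the norm $\|v\|_s=\min\{t\ge0\mid -ts\le v\le ts\}$. We abbreviate $\|\cdot\|=\|\cdot\|_r$. The function
$$\gamma(v)=\min\{t\in\mathbb R\mid v\le tr\}$$
is sublinear, monotone, and 1-Lipschitz, and $\gamma(v+tr)=\gamma(v)+t$.

A *$\theta$-net* of a set is a subset that comes within distance $\theta$ of each of its points. By the usual volume argument, in any norm on $\mathbb R^m$, a subset of a ball of radius $R$ has a $\theta$-net with at most $(1+2R/\theta)^m$ points.

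*Assumption* 2. A compact subset $H^0$ of a hyperplane not parallel to $r$ is given, with diameter at most 1. The set $F$ is nonempty and compact, and $F\subset H^0+\mathbb Rr$.

This is the parameter set of [6, section 3]. The bound on its diameter only fixes the unit of length. No convexity or smoothness is required, and integer variables are allowed. Both assumptions hold throughout.

The scalarization of Pascoletti and Serafini is
$$(\mathrm{SP}(a,r))\qquad \min t\quad\text{subject to}\quad f(x)\le a+tr,\quad x\in\Omega,\quad t\in\mathbb R.$$
A *call* at $a\in\mathbb R^m$ returns the minimal value $\tau(a)=\min_{y\in F}\gamma(y-a)$ and the image $p(a)\in F$ of some global minimal solution. We set $q(a)=a+\tau(a)r$. Then
$$a\le a'\ \Rightarrow\ \tau(a)\ge\tau(a'),\qquad \tau(a+tr)=\tau(a)-t,\qquad p(a)\le q(a). \tag{2.1}$$
Moreover, $\tau(q)\ge0$ holds if and only if $F\cap(q-\operatorname{int}K)=\emptyset$. In particular $\tau(p(a))=0$, and $p(a)$ is weakly efficient.

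Let $P\subset F$ and $Q\subset\{q\mid\tau(q)\ge0\}$ be finite and nonempty. They define the 1-Lipschitz functions
$$\overline\tau_P(a)=\min_{p\in P}\gamma(p-a),\qquad \underline\tau_Q(a)=\max\{t\mid a+tr\le q\text{ for some }q\in Q\}.$$
Both have the first two properties in (2.1), and $\underline\tau_Q\le\tau\le\overline\tau_P$.

**Definition 2.1.** *A set $P\subset F$ is an $\varepsilon$-approximation if $F\subset P-\varepsilon r+K$. A pair $(P,Q)$ as above is an $\varepsilon$-certificate if $\overline\tau_P-\underline\tau_Q\le\varepsilon$ on $H^0$. We denote by $n(\varepsilon)$ the smallest cardinality of an $\varepsilon$-approximation, and by $N(\varepsilon)$ the smallest value of $|P|+|Q|$ over all $\varepsilon$-certificates.*

Suppose that $(P,Q)$ is an $\varepsilon$-certificate and $a+tr\in F$ with $a\in H^0$. Then $t\ge\tau(a)\ge\overline\tau_P(a)-\varepsilon$, so $P$ is an $\varepsilon$-approximation. Calls at an $\varepsilon/2$-net of $H^0$ show that $N(\varepsilon)=O(\varepsilon^{-(m-1)})$ for $\varepsilon\le1$.

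A *method for the accuracy $\varepsilon$* knows $K$, $r$, and $H^0$, and it accesses $F$ only through calls. It must output an $\varepsilon$-approximation for every $F$ satisfying Assumption 2, all valid answers, and all outcomes of its random choices. The next lemma shows that $N(\varepsilon)$ is the appropriate benchmark.

**Lemma 2.2.** *Every method for the accuracy $\varepsilon$ makes at least $N(\varepsilon)/2$ calls on every problem, even if it may vary the direction parameter in $\operatorname{int}K$. Conversely, $N(\varepsilon)$ suitably chosen calls produce an $\varepsilon$-certificate.*

*Proof.* Let $P$ consist of the returned image points. Let $Q$ consist of the points $a+tr'$, where $(a,r')$ is a parameter used and $t$ is its minimal value. All answers are also valid for the image set $P$, so the output is a subset of $P$.

Suppose that $\overline\tau_P(a)-\underline\tau_Q(a)>\varepsilon$ for some $a\in H^0$. The point $y=a+\underline\tau_Q(a)r$ does not belong to $Q-\operatorname{int}K$. Hence all answers are also valid for $F\cup\{y\}$. But $y\notin P-\varepsilon r+K$, which is a contradiction. Thus $(P,Q)$ is an $\varepsilon$-certificate.

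For the converse, call at every point of a smallest certificate $(P^*,Q^*)$. We have $p(p^*)\le p^*$ for $p^*\in P^*$ and $q(q^*)\ge q^*$ for $q^*\in Q^*$. ∎

## 3. A descent procedure

A point returned by a call can be a poor representative, because another feasible point may be slightly worse in one respect and much better in others. For a curved cone, there are too many directions in which to look for such a point. The first lemma shows that a bounded number of directions suffices if they are adapted to an order interval.

**Lemma 3.1.** *Let $\nu=(8m+1)^m$. If $K$ is polyhedral, one may instead let $\nu$ be the number of its extreme rays. For every $s\in\operatorname{int}K$ there is a set $V(s)\subset\mathbb R^m$ with at most $\nu$ elements such that*

(a) *$s+v\in\operatorname{int}K$ and $\operatorname{vol}[0,s+v]\ge\frac32\operatorname{vol}[0,s]$ for all $v\in V(s)$;*

(b) *for every $w\in K$ with $w\not\le ms$ there is some $v\in V(s)$ with $v\le w$.*

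*Proof.* Put $\theta=1/(4m)$ and $T=\{w\in K\mid\|w\|_s=1\}$. For $w'\in T$, the intervals $[0,(1-\theta)s]$ and $w'+[0,(1-\theta)s]$ are disjoint, since a common point would give $w'\le(1-\theta)s$. Therefore
$$\operatorname{vol}[0,(1-\theta)s+w']\ge2(1-\theta)^m\operatorname{vol}[0,s]\ge\tfrac32\operatorname{vol}[0,s]. \tag{3.1}$$
Let $T'$ be a $\theta$-net of $T$ for $\|\cdot\|_s$ with at most $(8m+1)^m$ points, and set $V(s)=T'-\theta s$. Then (a) follows from (3.1). For $w$ as in (b), we have $w\ge w/\|w\|_s\ge w'-\theta s$ for some $w'\in T'$.

If $K$ is polyhedral, let $V(s)$ consist of the points of $T$ on the extreme rays. Again (3.1) gives (a). By Carathéodory's theorem, $w=\sum_{i=1}^m\lambda_iv^i$ with $v^i\in V(s)$ and $\lambda_i\ge0$. If $\|w\|_s>m$, then some $\lambda_i$ exceeds 1, and $v^i\le w$. ∎

The second lemma needs no convexity of the set $U$.

**Lemma 3.2.** *Let $U\subset\mathbb R^m$ be closed with $U+K=U$, and let $W(b)=U\cap(b-K)$ be bounded. If $s\in K$, $k\in\mathbb N$, and $b-ks\notin U$, then*
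$$\operatorname{vol}W(b-s)\le(1-1/k)\operatorname{vol}W(b).$$

*Proof.* The set $W(b-ks)$ is empty. Hence $W(b)$ is the disjoint union of the sets $S_i=W(b-is)\setminus W(b-(i+1)s)$ for $0\le i<k$. Since $U+K=U$, we have $S_i+is\subset S_0$. Thus $\operatorname{vol}W(b)\le k\operatorname{vol}S_0$. ∎

For $\delta\in(0,1)$ we put
$$\Lambda=\ln(3/\delta),\qquad J=\lceil7m^3\Lambda\rceil. \tag{3.2}$$

**Algorithm 3.3** (descent).

**Input:** A point $y\in F$ returned by a call. Set $b=y$, $s=\delta r$, and $j=1$.

**Step 1:** Call at $b-s-v$ for all $v\in V(s)$. If $\tau(b-s-v)\le(j+1)\delta$ for some $v$, replace $(s,j)$ by $(s+v,j+1)$ and repeat Step 1.

**Step 2:** Call at $a=b-(m+1)s$. If $\tau(a)\le J\delta$, stop.

**Step 3:** Replace $(b,s)$ by $(b-s/2,\,s/2)$ and go to Step 1.

**Output:** The point $z=p(a)$.

**Theorem 3.4.** *Let $J\delta\le1$. Algorithm 3.3 stops after at most $8m^3\Lambda(\nu+1)$ calls. Every $\delta$-approximation $P^*$ contains a point $p^*$ with*
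$$z-J\delta r\le p^*\le y+J\delta r. \tag{3.3}$$

*Proof.* Every state $(b,s,j)$ of the algorithm satisfies
$$b\le y,\qquad s\in\operatorname{int}K,\qquad \tau(b-s)\le j\delta. \tag{3.4}$$
Let $U=\{u\mid\tau(u)\le J\delta\}$ and $W(b)=U\cap(b-K)$. We normalize the volume by $\operatorname{vol}[0,r]=1$.

For $y'\in F$, Assumption 2 gives $y'-y=d+tr$ with $\|d\|\le1$. From $\gamma(y'-y)\ge\tau(y)=0$ we get $t\ge-1$, and hence $y'\ge y-2r$. It follows that $W(b)\subset[y-3r,y]$. If $j\le J-1$, then (3.4) also gives $[b-s-\delta r,b]\subset W(b)$. Thus
$$\max\{\delta^m,\operatorname{vol}[0,s]\}\le\operatorname{vol}W(b)\le3^m. \tag{3.5}$$

Consider a state with $j\le J-1$, reached after $k_1$ replacements in Step 1 and $k_3$ replacements in Step 3. Step 1 does not change $W(b)$. In Step 3 we have $b-(m+1)s\notin U$, so Lemma 3.2 applies to $s/2$ with $k=2m+2$. By (3.5),
$$k_3\le(2m+2)\,m\Lambda\le3m^2\Lambda.$$
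The volume of $[0,s]$ starts at $\delta^m$. It is multiplied by at least $3/2$ in Step 1 and by $2^{-m}$ in Step 3. Again by (3.5),
$$k_1\le\frac{m\Lambda+mk_3\ln2}{\ln(3/2)}\le6m^3\Lambda.$$
Since $m^3\Lambda>8$, we obtain $j=k_1+1\le J-2$. The next state therefore has $j\le J-1$ too, and by induction the bounds hold throughout. Step 1 is executed at most $k_1+k_3+1\le8m^3\Lambda$ times, which gives the bound on the calls.

Now consider the final state and put $c=b-s$. By (3.4), some point of $F$ lies below $c+j\delta r$. Hence there is some $p^*\in P^*$ with
$$w:=c+(j+1)\delta r-p^*\in K.$$
This gives the right inequality in (3.3), as well as $\tau(c-w)\le(j+1)\delta$. If $w\not\le ms$, then Lemma 3.1(b) yields some $v\in V(s)$ with $\tau(c-v)\le\tau(c-w)$, and Step 1 would have been repeated. Therefore $w\le ms$, and
$$z\le c-ms+J\delta r\le c-w+J\delta r\le p^*+J\delta r.\qquad∎$$

## 4. Parameter control and algorithm

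### 4.1. General ordering cones

We keep the notation (3.2) and set
$$\sigma=2J\delta,\qquad\lambda=4\sigma+\delta.$$
Given the current set $P$, we call $y\in F$ *new* if $\overline\tau_P(y)>2\sigma$. Since $p(a)\le q(a)$, we have $\overline\tau_P(p(a))\ge\overline\tau_P(a)-\tau(a)$. Consequently,
$$\overline\tau_P(a)-\tau(a)>2\sigma\quad\Longrightarrow\quad p(a)\text{ is new.} \tag{4.1}$$

Each round uses two parameters. The first tests the upper bound at a random place. The second tries to raise the lower bound at as many places as possible.

**Algorithm 4.1** (adaptive parameter control).

**Input:** A number $\delta\in(0,1)$ and a $\delta$-net $G$ of $H^0$ with $|G|\le(3/\delta)^m$.

**Step 1:** Call at some $g\in G$. Apply Algorithm 3.3 to $p(g)$, with output $z$. Set $P=\{z\}$ and $Q=\{q(g)\}$.

**Step 2:** Let $Z=\{g\in G\mid\overline\tau_P(g)-\underline\tau_Q(g)>\lambda\}$. If $Z=\emptyset$, stop.

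**Step 3:** Choose $g\in Z$ uniformly at random. Among all $a\in\mathbb R^m$ with $\overline\tau_P(a)\ge2\sigma$, choose one that maximizes the cardinality of
$$Z(a)=\{g'\in Z\mid g'+(\overline\tau_P(g')-\lambda)r\le a\}.$$

**Step 4:** Call at $g$ and at $a$, and add $q(g)$ and $q(a)$ to $Q$. If $p(g)$ or $p(a)$ is new, apply Algorithm 3.3 to one such point and add its output to $P$. Go to Step 2.

**Output:** The pair $(P,Q)$.

The maximization in Step 3 does not involve $f$ or $\Omega$. Its cost, which may be large, is not counted.

**Theorem 4.2.** *Let Assumptions 1 and 2 hold, and let $\delta\in(0,1)$ satisfy $\varepsilon:=60m^3\delta\ln(3/\delta)\le1$. Algorithm 4.1 always terminates, and it has the following properties.*

(a) *$(P,Q)$ is an $\varepsilon$-certificate. In particular, $P$ is an $\varepsilon$-approximation consisting of weakly efficient points.*

(b) *Distinct points of $P$ have distance greater than $\varepsilon/5$.*

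(c) *$|P|\le n(\delta)$.*

(d) *With $\nu$ from Lemma 3.1, the expected number of calls is at most*
$$13\,m^3\nu\,\ln(3/\delta)\,N(\delta).$$

*Proof.* We have $(8J+3)\delta\le\varepsilon\le1$, so Theorem 3.4 applies. We also have $\sigma\ge\varepsilon/5$.

*Cardinality and separation.* Fix a smallest $\delta$-approximation, and assign to each descent one of its points $p^*$ satisfying (3.3). Consider a descent with input $y$ and output $z$, and an earlier descent with output $z'$. Since $y$ is new, $\gamma(z'-y)>2\sigma$. If both descents were assigned the same point $p^*$, we would have
$$z'\le p^*+J\delta r\le y+\sigma r,$$
which is impossible. Hence there are at most $n(\delta)$ descents, and (c) follows. Furthermore, (3.3) gives $\gamma(z-y)\le\sigma$. Thus $\|z'-z\|\ge\gamma(z'-z)>\sigma$, which proves (b).

*Termination and accuracy.* The set $Z$ never grows. In a round without a descent, (4.1) gives $\overline\tau_P(g)-\tau(g)\le2\sigma$. Adding $q(g)$ then removes $g$ from $Z$. So the algorithm terminates. By the Lipschitz property, the final difference $\overline\tau_P-\underline\tau_Q$ on $H^0$ is at most $\lambda+2\delta=(8J+3)\delta$. This proves (a).

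*Number of rounds.* Let $(P^*,Q^*)$ be a smallest $\delta$-certificate. Call $g'\in Z$ *faulty* if $\overline\tau_P(g')-\tau(g')>2\sigma$. If at least half of $Z$ is faulty, then by (4.1) the round contains a descent with conditional probability at least $1/2$. The expected number of such rounds is therefore at most $2n(\delta)$.

Consider any other round. If $g'\in Z$ is not faulty, then
$$\underline\tau_{Q^*}(g')\ge\tau(g')-\delta\ge\overline\tau_P(g')-2\sigma-\delta.$$
This means that $g'\in Z(q^*-2\sigma r)$ for some $q^*\in Q^*$. Each point $q^*-2\sigma r$ is admissible in Step 3, because $\overline\tau_P(q^*)\ge\tau(q^*)\ge0$. Hence the chosen parameter satisfies
$$|Z(a)|\ge\frac{|Z|}{2|Q^*|}.$$
If the round contains no descent, then (4.1) gives $\tau(a)\ge0$. Thus $q(a)\ge a$, and all of $Z(a)$ is removed from $Z$. This can happen at most $1+2|Q^*|\ln|G|$ times. At most $n(\delta)$ further rounds contain a descent.

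*Number of calls.* Since $\ln|G|\le m\Lambda$, the expected number of calls is at most
$$1+2\bigl(3n(\delta)+1+2m\Lambda|Q^*|\bigr)+8m^3\Lambda(\nu+1)\,n(\delta).$$
As $\nu\ge2$, this is at most $13m^3\nu\Lambda\,n(\delta)+4m\Lambda|Q^*|$. Now (d) follows from $n(\delta)\le|P^*|$. ∎

Part (a) measures coverage by domination. For efficient points with bounded trade-offs, it also gives coverage in the norm, as in [15]. Indeed, if $y\in F$ satisfies $\|y'-y\|\le M\gamma(y'-y)$ for all $y'\in F$, then $y$ has distance at most $M\varepsilon$ from $P$.

We next compare with the best parameters for the *same* accuracy. For $\varepsilon\in(0,1]$, let $T(\varepsilon)$ be the expected number of calls of Algorithm 4.1, where $\delta\in(0,1)$ is determined by $60m^3\delta\ln(3/\delta)=\varepsilon$.

**Corollary 4.3.** *There is a constant $C$, depending only on $m$, such that for every problem satisfying Assumptions 1 and 2 and every $k\ge2$,*
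$$\left(\prod_{i=1}^k\frac{T(2^{-i})}{N(2^{-i})}\right)^{1/k}\le Ck^m.$$
*If, in addition, $N(\varepsilon/2)\le2^\beta N(\varepsilon)$ for all $\varepsilon$, then $T(\varepsilon)=O(\log^{1+\beta}(2/\varepsilon))\,N(\varepsilon)$.*

*Proof.* We have $\varepsilon/\delta=O(\log(2/\varepsilon))$, which gives the second assertion. For the first, choose $w\in\mathbb N$ with $2^w=O(k)$ such that $\delta\ge2^{-i-w}$ for $\varepsilon=2^{-i}$ and all $i\le k$. Then $T(2^{-i})=O(k)\,N(2^{-i-w})$. By cancellation and the monotonicity of $N$,
$$\prod_{i=1}^k\frac{N(2^{-i-w})}{N(2^{-i})}\le N(2^{-k-w})^w.$$
Now $N(2^{-k-w})=O(2^{(m-1)(k+w)})$, and $w^2/k$ is bounded. Hence the $k$th root of the right-hand side is $O(2^{(m-1)w})=O(k^{m-1})$. ∎

### 4.2. Constant relaxation of the accuracy

Larger steps in the descent lose less accuracy but need more calls.

**Theorem 4.4.** *Let Assumptions 1 and 2 hold, and let $\eta\in(0,1]$. There is a number $h=O(m^3/\eta)$ such that, for all sufficiently small $\delta$, an $h\delta$-certificate can be computed with an expected number of $O(\delta^{-\eta})N(\delta)$ calls. The last constant and the threshold for $\delta$ depend only on $m$ and $\eta$.*

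*Proof.* Put $R=\lceil(3/\delta)^{\eta/(2m)}\rceil$, $\theta=1/R$, and $\mu=\Lambda/\ln R\le2m/\eta$. Redefine $J=\lceil6m^2\mu\rceil+3$. Let $\delta$ be so small that $R\ge\max\{16,2m\}$ and $J\delta\le1$.

We modify Algorithm 3.3 and keep its initial state. In a state $(b,s,j)$, put $c=b-s$. Take a $\theta$-net of $\{w\in K\mid\|w\|_s\le R\}$ for $\|\cdot\|_s$ with at most $(1+2R^2)^m$ points. Call at $c-w'\pm\theta s$ for all net points $w'$. A net point is *active* if $\tau(c-w'+\theta s)\le(j+1)\delta$. Apply the first of the following rules that is possible.

1. If an active $w'$ has $\|w'\|_s\ge R-1$, pass to the state $(b,\,(1-\theta)s+w',\,j+1)$.
2. If an active $w'$ has $\tau(c-w'-\theta s)>J\delta$, pass to the state $(b',\,\theta s,\,j+1)$ with $b'=c-w'+2\theta s$.
3. Stop, and output $p(c-w'-\theta s)$ for all active $w'$.

These rules preserve (3.4), so (3.5) holds as long as $j\le J-1$.

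Under rule 1, the new interval contains the $R$ disjoint sets $iw'/(R-1)+[0,(1-\theta)s]$ for $0\le i<R$. Hence $\operatorname{vol}[0,s]$ grows by a factor of at least $R(1-\theta)^m\ge\sqrt R$.

Under rule 2, the sets $W(b')+3i\theta s$ for $0\le i\le(R-2)/3$ lie in $W(b)$. They are disjoint, because $\tau(b'-3\theta s)>J\delta$. Hence $\operatorname{vol}W(b)$ decreases by a factor of at least $(R-1)/3\ge\sqrt R$, while $\operatorname{vol}[0,s]$ is multiplied by $R^{-m}$.

By (3.5), rule 2 is applied at most $2m\mu$ times and rule 1 at most $2m\mu+4m^2\mu$ times. The induction from Theorem 3.4 gives $j\le1+6m^2\mu\le J-2$ throughout. One descent thus needs at most $2J(1+2R^2)^m=O(\delta^{-\eta})$ calls.

In the final state, choose $p^*$ and $w$ as in the proof of Theorem 3.4. If $\|w\|_s>R$, then a net point within distance $\theta$ of $Rw/\|w\|_s$ would trigger rule 1. So there is a net point with $w'-\theta s\le w\le w'+\theta s$. It is active, and the corresponding output satisfies (3.3).

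Now run Algorithm 4.1 with this descent and the new value of $J$, adding all outputs to $P$. The proof of Theorem 4.2 again gives at most $n(\delta)$ descents, an expected number of $O(m\Lambda N(\delta))$ rounds, and the accuracy $(8J+3)\delta$. ∎

### 4.3. The natural ordering

Let $K=\mathbb R^m_+$ and $r=(1,\dots,1)^\top$. Then we may take $\nu=m$, so all constants in Theorem 4.2 are polynomial in $m$.

We can also bound the effort by the size of a smallest approximation. We use the following fact on local upper bounds, for fixed $m$ [10]. If $S$ is a finite nonempty subset of an open box, then the points of the box outside $S+K$ are covered by $O(|S|^{\lfloor m/2\rfloor})$ sets $u-\operatorname{int}K$, none of which meets $S$.

**Corollary 4.5.** *For the natural ordering, fixed $m$, and $\delta$ as in Theorem 4.2, Algorithm 4.1 makes an expected number of $O(n(\delta)^{\lfloor m/2\rfloor}\log(1/\delta))$ calls.*

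*Proof.* Let $P^*$ be a smallest $\delta$-approximation. Apply the fact to $S=P^*-\delta r$ and a sufficiently large box, and let $Q$ be the set of the points $u$. Since $F\subset S+K$, we have $\tau(u)\ge0$ for $u\in Q$. The covering property gives $\underline\tau_Q\ge\overline\tau_{P^*}-\delta$ on $H^0$. Hence $N(\delta)=O(n(\delta)^{\lfloor m/2\rfloor})$. ∎

For this cone, the relaxation of the accuracy can be made arbitrarily small. The proof uses dyadic boxes in the manner of [1].

**Theorem 4.6.** *For the natural ordering and $\delta,\theta\in(0,1)$, a deterministic method computes a $(\delta+2\theta)$-certificate with at most $1+2(D+1)^{2m}N(\delta)$ calls, where $D=\lceil\log_2(8/\theta)\rceil$.*

*Proof.* Let $P$ and $Q$ collect the points $p(a)$ and $q(a)$ of all calls. Make a first call at some $a^0\in H^0$, and translate so that $q(a^0)=0$. Take a cube of the lattice $\theta\mathbb Z^m$, with $2^D$ points per edge, that contains all lattice points of $[-4,3]^m$. A *dyadic box* is a product of dyadic index intervals of this cube.

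Let $G$ be the set of points $g$ of the cube for which $[g,g+\theta r]$ meets $H^0+\mathbb Rr$. Call $g$ *settled* if it lies in $P-(\delta+\theta)r+K$ or in $Q-K$. As long as some $g\in G$ is not settled, call at the least and the greatest point of each of the $(D+1)^m$ dyadic boxes containing $g$.

Let $(P^*,Q^*)$ be a smallest $\delta$-certificate. Then $G$ is covered by the $N(\delta)$ orthants $p^*-(\delta+\theta)r+K$ and $q^*-K$. Within the cube, each of them is a union of at most $D^m$ dyadic boxes. Every iteration treats one of these boxes that contains an unsettled point, and by (2.1) it settles the whole box. This gives the bound on the calls.

Finally, let $a\in H^0$ and $\theta<t-\underline\tau_Q(a)<1$. Then $a+tr\in[-3,3]^m$, and rounding it down gives some $g\in G$ with $g\notin Q-K$. Since $g$ is settled, $\overline\tau_P(a)\le t+\delta+\theta$. Now let $t$ decrease to $\underline\tau_Q(a)+\theta$. ∎

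## 5. Lower bounds

In this section the direction $r$ is fixed, as in the parameter controls of [6]. The methods may be randomized, and the solver may return any minimal solution. We take $f$ to be the identity and $\Omega=F$.

The first result shows that the logarithm in Theorem 4.2(d) is needed, however fine the accuracy of the benchmark is.

**Theorem 5.1.** *Let $K=\mathbb R^m_+$, $r=(1,\dots,1)^\top$, $H^0=[0,1]\times\{0\}^{m-1}$, and $0<\varepsilon\le1/2$. For every method for the accuracy $\varepsilon$ with direction $r$, there is a problem on which the expected number of calls is at least $\log_3\lfloor1/(2\varepsilon)\rfloor$, although $N(\delta)\le4$ for all $\delta>0$.*

*Proof.* Let first $m=2$, and put $\lambda=2\varepsilon$ and $k=\lfloor1/\lambda\rfloor$. For $\xi\in\{\lambda,2\lambda,\dots,k\lambda\}$ consider
$$F_\xi=\{(\lambda,\lambda)\}\cup\bigl([\xi,1]\times\{0\}\bigr).$$
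The sets $P=\{(\lambda,\lambda),(\xi,0)\}$ and $Q=\{(\xi,\lambda),(1,0)\}$ satisfy $\overline\tau_P=\underline\tau_Q$ on $H^0$.

By (2.1) it suffices to consider calls at points $(x,0)$. The solver may return $(\min\{x,1\},0)$ whenever $\xi\le x$, and $(\lambda,\lambda)$ whenever $\xi\ge x+\lambda$. At most one value of $\xi$ remains, so every call has at most three answers.

An $\varepsilon$-approximation of $F_\xi$ determines $\xi$, because its leftmost point on the axis lies in $[\xi,\xi+\varepsilon]\times\{0\}$. A ternary tree with $k$ leaves has average depth at least $\log_3k$. Averaging over the random choices proves the claim. For $m>2$, repeat the second objective. A call at $a$ then acts like a call at $(a_1,\min_{i\ge2}a_i)$. ∎

The second result shows that Theorem 4.6 does not extend to all cones. Let $L=\{(w_0,w')\in\mathbb R\times\mathbb R^4\mid w_0\ge|w'|\}$ be the ice-cream cone, where $|\cdot|$ is the Euclidean norm. Let $e=(1,0)\in\operatorname{int}L$.

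**Theorem 5.2.** *Let $K=L\times\mathbb R^3_+$ and $r=(e,1,1,1)$. There are a constant $c>0$ and arbitrarily small values of $\delta$, each with a parameter set $H^0$, for which the following holds. Every method with direction $r$ for an accuracy $\varepsilon<2\delta$ makes an expected number of at least $c\,\delta^{-1/22}N(\delta)$ calls on some problem.*

*Proof.* Fix an integer $\ell\ge2$ and put
$$\eta=\frac1{2\ell^2},\qquad R=20\ell^2,\qquad M=\ell^{20},\qquad\lambda=\frac1{2M}.$$
We use a parameter set of diameter $2R$ and the benchmark accuracy $\lambda$. Division by $2R$ then gives $\delta=1/(80\ell^{22})$.

*Two circles.* We use the orthogonal circles of Lenz's construction (see [8]). Let $u_1,\dots,u_\ell$ be equally spaced unit vectors in $\mathbb R^2$, and define in $\mathbb R\times\mathbb R^2\times\mathbb R^2$
$$x_k=(-\eta,u_k,0),\qquad y_j=(\sqrt2,0,u_j).$$
In the order of $L$ we have $x_k\le y_j-\eta e$ for all $j$ and $k$. Let $V$ be the compact set of all $v$ with $\|v\|_e\le R$ such that $v+\eta e\ge x_k$ for at least two indices $k$. We need two properties.

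(i) If $v\ge x_k$ and $v\ge x_{k'}$ with $k\ne k'$, then $v\in V+L$.

(ii) No $v\in V+L$ satisfies $v\le y_j+\eta e$ for two indices $j$.

For (i), write $v-x_k=(d_0,d')$ and $x_{k'}-x_k=(0,h)$. After exchanging the indices if necessary, we have $|d'-h|\le|d'|$, so $d'\cdot h\ge0$. If $d_0\le2/\eta$, then $v\in V$. Otherwise put $\theta=2/(\eta d_0)$ and $v'=x_k+\theta(v-x_k)$. Then $x_k\le v'\le v$, $\|v'\|_e\le R$, and
$$|\theta d'-h|^2\le(2/\eta)^2+4\le(2/\eta+\eta)^2.$$
Thus $v'+\eta e\ge x_{k'}$, and $v'\in V$.

For (ii), suppose that such a $v$ exists. Write $v+2\eta e=(s,\alpha,\alpha')$ and $T=\sqrt2+3\eta$. Let $\bar u$ and $\beta$ be the midpoint and half the distance of the two vectors $u_k$ involved. Define $\bar u'$ and $\beta'$ likewise for the two vectors $u_j$. Averaging the squared cone inequalities gives
$$s\ge|(\alpha-\bar u,\ \alpha',\ \beta)|,\qquad T-s\ge|(-\alpha,\ \bar u'-\alpha',\ \beta')|.$$
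By the triangle inequality,
$$T^2\ge|\bar u|^2+|\bar u'|^2+(\beta+\beta')^2=2+2\beta\beta'\ge2+8/\ell^2,$$
where we used $\beta,\beta'\ge\sin(\pi/\ell)\ge2/\ell$. This contradicts the choice of $\eta$.

*The problems.* Write points as $(w,\xi,\zeta)\in\mathbb R^5\times\mathbb R^2\times\mathbb R$. Let $a^+=(Re,R,R,0)$ and $H^0=[-a^+,a^+]$. Put $c_i=(i/M,-i/M)$ for $1\le i\le M$, and $c_i'=((i+1)/M,-i/M)$ for $1\le i<M$. The set $F_0$ consists of

- the *targets* $(y_j,c_i,-\lambda)$;
- the *masks* $(v,c_i,0)$ with $v\in V$, and $(-Re,c_i',0)$;
- the point $p^0=-a^++\lambda r$.

To obtain $F$, add the *hidden points* $(x_{k(i)},c_i,0)$, where $k(1),\dots,k(M)$ are independent and uniform in $\{1,\dots,\ell\}$.

*A small certificate.* Let $P$ consist of $p^0$ and the hidden points, and put $a^+-\lambda r$ into $Q$. Then $\overline\tau_P\le\lambda$ and $\underline\tau_Q\ge-\lambda$ on $H^0$. It suffices to achieve $\overline\tau_P(a)\le0$ or $\underline\tau_Q(a)\ge0$ for each $a=(w,\xi,0)\in H^0$. The first holds if $\xi\ge c_i$ and $w\ge y_j-\eta e$ for some $i$ and $j$.

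If $\xi$ lies above no $c_i$, then $\xi\le\xi'$ for one of the $M+1$ points $\xi'=c_i'$, $(1/M,R)$, $(R,-1)$. Add all points $(Re,\xi',0)$ to $Q$.

If $w$ lies above no $y_j-\eta e$, choose $g$ with $\|g-w\|_e\le\eta/2$ from a fixed $\eta/2$-net of $[-Re,Re]$ with $O((R/\eta)^5)$ points. Add $(g+\eta e/2,R,R,0)$ to $Q$. Its first component lies in $[w,w+\eta e]$, and hence above no $y_j$.

All added points have $\zeta=0$ and lie strictly above no target, so they satisfy $\tau\ge0$. Thus $N(\lambda)=O(M+(R/\eta)^5)=O(M)$.

*The cost of finding an approximation.* Let $\tau_0$ be the minimal value function of $F_0$. Say that $a$ *exposes* $(i,k)$ if $(x_k,c_i,0)\le a+tr$ for some $t<\tau_0(a)$. A point above two different points $(x_k,c_i,0)$ lies above a mask. This follows from (i) if the indices $i$ agree, and from the definition of $c_i'$ otherwise. Hence each call exposes at most one pair. Unless this pair has the form $(i,k(i))$, we let the solver give a fixed answer for $F_0$.

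Let the accuracy be less than $2\lambda$. A target with second component $c_i$ can then be covered only by a point with the same second component. By (i) and (ii), each such point covers at most one target, unless it is the hidden point. As in Lemma 2.2, the output consists of returned points. For each $i$, therefore, either $(i,k(i))$ is exposed or at least $\ell$ calls return points with second component $c_i$.

Fix the random choices of the method and all $k(i')$ with $i'\ne i$. Until $(i,k(i))$ is exposed, the run does not depend on $k(i)$. So this pair is among the first $\lfloor\ell/2\rfloor$ exposed pairs with index $i$ with probability at most $1/2$. Consequently, in expectation at least $\ell/4$ calls expose a pair with index $i$ or return a point with second component $c_i$. Each call counts for at most two indices. The expected number of calls is thus at least $M\ell/8$, and this bound holds for some fixed choice of the hidden points. Since $N(\lambda)=O(M)$, the assertion follows. ∎

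## 6. Outlook

For general cones we have not determined how far the accuracy must be relaxed to obtain a polylogarithmic loss at every $\delta$. Theorem 5.2 excludes factors below two, and Theorem 4.2 shows that a logarithmic factor suffices. Whether a constant factor suffices remains open.

Our bounds concern only the number of globally solved scalar problems, and we have not tested the method numerically. An implementation would need an efficient treatment of Step 3 of Algorithm 4.1. Solving that maximization within a constant factor is enough, since this changes the bound on the number of rounds only by the same factor.
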